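# Relay Rings: The Exact Energy of Device-to-Device Assisted Model Uploading in a Dense Cell

Claude

*Autonomous unpublished manuscript*

***Abstract*—In device-to-device (D2D) assisted federated learning, a device may pass its model to a relay device, which aggregates it with its own and uploads a single model. We determine which devices should be the relays in a dense cell. We assume that $n$ devices are independent and uniform in a disc centered at the server, that a transmission over distance $d$ costs $d^p$ for a fixed $p\ge2$, and that energy budgets are not binding. Each group consists of a relay and its direct clients, and has at most a fixed number $g\ge2$ of members. For all such $g$ and $p$, we find the limiting minimum energy and the spatial structure of every near-optimal grouping. There are two regimes, separated by an explicit inequality. In the pure regime, which includes pairs, rings of relays alternate with rings of clients, and the expected optimum exceeds its linear term by $\Theta(\log n)$. In the mixed regime, which includes all $g\ge5$, both roles coexist in every ring but the outermost, and the excess is $O(1)$. We give $O(n\log n)$-time algorithms that attain these bounds. For $p=2$, optimal pairing uses about 39% of the energy of direct uploading, whereas pairing nearby devices uses 50%.**

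***Index Terms*—Federated learning, D2D-assisted uploading, energy minimization, random matching, role assignment, duality.**

## I. Introduction

Uploading a model is expensive for a battery-powered device, and energy spent on the radio is not available for training. Li et al. [1] proposed to pair the devices: one member of each pair sends its model to the other, which uploads their aggregate. An aggregate is no larger than a single model, so relaying adds nothing to the transmission energy of the relay. They compute the pairs by a weighted maximum matching, and leave larger groups for future work.

A matching algorithm returns an optimum without describing it. We ask what the optimum looks like in a crowded cell, and how much energy it saves. A natural guess is that close neighbors should be grouped. Their links are almost free, so groups of $g$ devices would need a fraction $1/g$ of the energy of direct uploading. This guess is wrong. Choosing a relay slightly closer to the server brings a first-order gain, while the longer D2D link costs only a higher-order term. Optimal links therefore do not shrink as the cell fills up.

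Finding the optimum poses three challenges. First, roles are not given in advance, and every relay must be drawn from the devices that are themselves looking for relays. Second, the devices at the cell edge force a choice of relays further in, and this choice propagates all the way to the server. Finally, random fluctuations in the numbers of relays and clients must be absorbed cheaply.

The novelty of this paper is an explicit price for each distance from the server, such that the minimum energy equals the sum of the prices of the devices up to an expected error of $O(\log n)$.

Under the assumptions of Section III-A, our contributions are as follows.

- We determine the limiting minimum energy for every fixed $g\ge2$ and $p\ge2$. We show that all near-optimal groupings converge to one explicit pattern of concentric rings.
- We locate the transition between pure and mixed rings. Pairs are always pure, and groups of five or more are always mixed. Groups of three and four become pure at $p\approx2.12$ and $p\approx4.66$, respectively.
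- We devise $O(n\log n)$-time algorithms whose expected additive error is $O(1)$ in the mixed regime and $O(\log n)$ in the pure regime. In the latter regime, we prove that the optimum itself has a second-order term of order $\log n$.

Section II discusses earlier work, and Section III defines the problem. Section IV constructs the prices and derives the ring structure. Section V presents and analyzes the algorithms. Section VI evaluates the formulas, and Section VII concludes.

## II. Related Work

Aggregation at cluster heads has long been used to save energy. Heinzelman et al. [2] rotate the role of cluster head at random. Malak et al. [3] select aggregators by independent thinning, attach devices to their nearest aggregators, and optimize the fraction selected. Utkovski et al. [4] study minimum-energy cooperation in a dense disc, where relays spend additional energy on forwarding. Li et al. [1] optimize over all pairings of a given instance, with a stated running time of $O(n^4)$ per round.

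The closest mathematical work is in economics. Kremer and Maskin [5] observed that similar workers need not be paired when the two members of a pair play different roles. McCann and Trokhimtchouk [6] studied the resulting partition problem and its dual. Anderson [7] solved a class of such two-person models with one-dimensional skills, and found a pattern that he calls positive clustering. Our alternating rings for pairs are a planar form of that pattern, and we do not claim the pattern itself as new. Our prices play the part of wages in these models.

We also use ideas from random matching. Ajtai, Komlós and Tusnády [8] found the logarithmic factor in planar bipartite matching. We use their lower bound, and our second algorithm follows their idea of recursive bisection. Our first algorithm orders points along a space-filling curve, as Platzman and Bartholdi [9] do for tours.

To our knowledge, earlier work gives neither the optimal energy constants of D2D-assisted uploading, nor the transition between pure and mixed roles, nor the second-order terms on its two sides.

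## III. Preliminaries

### A. System Model

The server is at the origin. Devices $X_1,\dots,X_n$ are independent with law $\mu$, the uniform distribution on the unit disc. Fix an integer $g\ge2$ and a real $p\ge2$, and put $k=g-1$ and $\alpha=p-1$. Positive constants $c,C$ depend only on $g$ and $p$, and may change from line to line.

Sending a model over distance $d$ costs $d^p$. For $p=2$, this is the energy formula of [1], up to a constant factor, when each sender uses the least power that meets a fixed signal-to-noise ratio. We allow continuous power control, whereas [1] has finitely many power levels. We assume that budgets and transmission ranges are not binding.

### B. Problem Definition

A *grouping* $G$ partitions the devices into groups of at most $g$ members and names one *relay* in each group. The other members are its *clients*. A relay $y$ and one of its clients $x$ form a *link* $(y,x)$. The energy of $G$ is

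$$W(G)=\sum_{\text{relays }y}|y|^p+\sum_{\text{links }(y,x)}|x-y|^p .$$

The server has $K\ge\lceil n/g\rceil$ uplink slots, and $\mathrm{OPT}_n$ is the least energy of a grouping with at most $K$ groups. Corollary 1 treats fewer slots. Direct uploading by all devices has expected energy $2n/(p+2)$.

When all devices spend the same energy per training sample, minimizing $W$ maximizes the total number of samples, up to rounding. For $g=2$, this is the objective of Algorithm 1 in [1].

### C. Ring Plans

Take radii $1=b_0>b_1>\cdots$ tending to $0$. *Ring $j$* is the set $\{b_{j+1}<|x|\le b_j\}$, and its measure is $a_j=b_j^2-b_{j+1}^2$. A point $x$ of ring $j$ has coordinates

$$P(x)=\Big(\frac{|x|^2-b_{j+1}^2}{a_j},\ \frac{\arg x}{2\pi}\Big)\in[0,1]^2 .$$

Its *target* $S(x)$ is the point of ring $j+1$ with the same coordinates. Define

$$\theta_0=0,\qquad k\,\theta_{j+1}a_{j+1}=(1-\theta_j)a_j. \tag{1}$$

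If every $\theta_j$ lies in $[0,1]$, we call the radii a *plan*, and write $\theta(x)=\theta_j$ on ring $j$. In a plan, a fraction $\theta_j$ of ring $j$ are relays, and the other devices send to their targets. By (1), $S$ carries $(1-\theta)\mu$ to $k\theta\mu$. The energy of the plan per device is

$$\int\big[\theta(x)|x|^p+(1-\theta(x))|x-S(x)|^p\big]\,d\mu(x).$$

For $z\ge1$, let

$$A(z)=(1-1/z)^\alpha,\qquad B(z)=1-k(z-1)^\alpha .$$

Since $A$ increases and $B$ decreases, there is a unique $q\in(1,2)$ with $A(q)=B(q)$. We call the regime *mixed* if $q^2<k$, and *pure* if $q^2\ge k$. Equivalently, it is mixed exactly when

$$(1-1/\sqrt k)^{p-1}+k(\sqrt k-1)^{p-1}>1. \tag{2}$$

Two kinds of plan will be needed.

*The geometric plan* is defined when $q^2\le k$, and has $b_j=q^{-j}$. Here $S(x)=x/q$ and $\theta_{j+1}=(q^2/k)(1-\theta_j)$. If $q^2<k$, then $0<\theta_j<1$ for all $j\ge1$. If $q^2=k$, then $\theta_j$ alternates between $0$ and $1$.

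*The alternating plan with parameter $\lambda>1$* has $b_{2i}=Q^{-i}$ and $b_{2i+1}=\lambda Q^{-i-1}$, where $Q=\sqrt{g\lambda^2-k}$. Even rings contain only clients, and odd rings only relays. Up to scaling by a power of $Q$, a relay at radius $s\in[1,\lambda]$ serves clients at radius

$$R(s)=\sqrt{\lambda^2+k(s^2-1)}\in[\lambda,Q].$$

The energy of this plan per device is $2F(\lambda)/(p+2)$, where

$$F(\lambda)=\frac{p+2}{Q^{p+2}-1}\int_1^\lambda\big[s^p+k(R(s)-s)^p\big]\,s\,ds. \tag{3}$$

The optimal fraction of the direct uploading energy will turn out to be

$$\rho=\begin{cases}(1-1/q)^{p-1},& q^2\le k,\\[2pt] \min_{\lambda>1}F(\lambda),& q^2>k.\end{cases} \tag{4}$$

## IV. The Optimal Ring Plan

### A. Overview

We seek a price $u(r)$ for a device at radius $r$. Given $u$, put

$$v(s)=\frac{s^p-u(s)}{k},\qquad D(s,r)=|r-s|^p+v(s)-u(r),$$

$$\Gamma(y,x)=|x-y|^p+v(|y|)-u(|x|)\ \ge\ D(|y|,|x|).$$

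If a relay $y$ has $k_y$ clients, summing over the groups gives the identity

$$L(G):=W(G)-\sum_{i=1}^n u(|X_i|)=\sum_{\text{links}}\Gamma(y,x)+\sum_{\text{relays}}(k-k_y)\,v(|y|). \tag{5}$$

We call $L(G)$ the *slack* of $G$. Our aim is to make $D$ and $v$ nonnegative, with $D$ vanishing on the links of a plan.

### B. Construction of the Prices

If $q^2\le k$, let $u(r)=A(q)r^p$. Then $v(s)=(q-1)^\alpha s^p$.

Suppose now that $q^2>k$. Consider the alternating plan with a parameter $\lambda_0\ge q$, and put

$$\lambda_1=Q/\lambda_0,\qquad \varepsilon=\lambda_0^2-k>0 .$$

As $\lambda_1^2=k+\varepsilon/\lambda_0^2$, we have $\sqrt k<\lambda_1<\lambda_0$. The ratio $\ell(s)=R(s)/s$ satisfies

$$\ell(s)^2=k+\varepsilon/s^2, \tag{6}$$

and decreases from $\lambda_0$ to $\lambda_1$ on $[1,\lambda_0]$. Define a bounded function $w$ almost everywhere on $(0,\infty)$ by

$$w(s)=B(\ell(s)),\quad w(R(s))=A(\ell(s))\quad(1<s<\lambda_0),\qquad w(Qt)=w(t).$$

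Let $u(r)=\int_0^r pt^\alpha w(t)\,dt$. Then $D(Qs,Qr)=Q^pD(s,r)$. For $s<r$, wherever the derivatives exist,

$$\partial_rD=pr^\alpha\big[A(r/s)-w(r)\big],\qquad \partial_sD=\frac{ps^\alpha}{k}\big[B(r/s)-w(s)\big]. \tag{7}$$

Both derivatives vanish on the graph of $R$. Hence $D(s,R(s))$ is a constant $\delta$ for $s\in[1,\lambda_0]$.

### C. Analysis of the Prices

*Lemma 1:* If $q^2>k$, there is a $\lambda_0>q$ for which $\delta=0$ and

$$A(\lambda_1)-B(\lambda_0)\ \ge\ B(\lambda_1)-A(\lambda_0)\ >\ 0. \tag{8}$$

*Proof:* Let

$$T(\ell)=A(Q/\ell)-B(\ell)=(1-\ell/Q)^\alpha+k(\ell-1)^\alpha-1.$$

This function is convex on $[1,Q]$, and $T(1)<0$.

The path $s\mapsto(R(s),Qs)$ runs from $(\lambda_0,Q)$, where $D=\delta$, to $(Q,Q\lambda_0)$, where $D=Q^p\delta$. By (7) and $R'=k/\ell$, the derivative of $D$ along this path is

$$ps^\alpha\big[Q^pT(\ell)-\ell^{\alpha-1}T(Q/\ell)\big],\qquad \ell=\ell(s).$$

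Put $\gamma=(p+2)/2$. By (6), $s^\alpha|ds|=\varepsilon^{p/2}\ell(\ell^2-k)^{-\gamma}\,|d\ell|$. We integrate, and substitute $\ell\mapsto Q/\ell$ in the second term, to obtain

$$(Q^p-1)\delta=pQ^p\varepsilon^{p/2}\int_{\lambda_1}^{\lambda_0}T(\ell)\,\Omega(\ell)\,d\ell, \tag{9}$$

where

$$\Omega(\ell)=\ell\big[(\ell^2-k)^{-\gamma}-(Q^2-k\ell^2)^{-\gamma}\big].$$

The weight $\Omega$ is decreasing. It is positive for $\ell<\lambda_0$, because $(Q^2-k\ell^2)-(\ell^2-k)=g(\lambda_0^2-\ell^2)$.

If $\lambda_0=q$, both $\ell$ and $Q/\ell$ are below $q$ on $(\lambda_1,\lambda_0)$. There $T<0$, so $\delta<0$. As $\lambda_0\to\infty$, we have $T(\lambda_1)\to k(\sqrt g-1)^\alpha>0$. For large $\lambda_0$, convexity and $T(1)<0$ then give $T>0$ on $[\lambda_1,\lambda_0]$, so $\delta>0$. By continuity, $\delta=0$ for some $\lambda_0>q$.

Fix this $\lambda_0$. On $[1,Q]$, the function $T$ changes sign at most once, from negative to positive. Thus (9) forces $T(\lambda_1)<0<T(\lambda_0)$.

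The chord of $T$ over $[\lambda_1,\lambda_0]$ is increasing and lies above $T$. By (9), it is nonnegative at the barycenter of $\Omega$. Since $\Omega$ decreases, this barycenter is at most the midpoint of the interval. Hence $T(\lambda_0)+T(\lambda_1)\ge0$, and (8) follows. ∎

We fix such a $\lambda_0$ from now on. *The ring plan* means the geometric plan if $q^2\le k$, and the alternating plan with parameter $\lambda_0$ otherwise.

For $z>1$, define $h(z)$ by $B(h(z))=A(z)$. The function $h$ is decreasing, takes values in $(1,2)$, and fixes $q$. When $q^2>k$, (8) gives

$$h(\lambda_0)>\lambda_1,\qquad h(\lambda_1)<\lambda_0. \tag{10}$$

*Lemma 2:* Let $\eta(z)=-zh'(z)/h(z)$ and $N(z)=z^2(h(z)^2-k)$.

1. $0<\eta(z)\le1-1/h(z)$.
2. If $z\le h(z)$, then $\eta(z)\le1/(kz^\alpha h(z))$.
3. $N'(z)=2z[h^2(1-\eta)-k]$, and the bracket is nonincreasing in $z$.

*Proof:* Differentiating $A(z)+k(h-1)^\alpha=1$ gives

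$$\eta=\Big(1-\frac1h\Big)\chi=\frac{1}{kz^\alpha h}\Big(\frac{z-1}{h-1}\Big)^{\alpha-1},\qquad \chi=\frac{t}{(1+t)^\alpha-1},\quad t=\frac1{z-1}.$$

The second expression for $\eta$ proves claim 2. Since $\alpha\ge1$, convexity shows that $\chi\in(0,1]$ and that $\chi$ is nondecreasing in $z$. This proves claim 1.

Finally, $h^2(1-\eta)=(1-\chi)h^2+\chi h$ increases with $h$ and decreases with $\chi$. This proves claim 3. ∎

*Lemma 3:* We have $v(s)>0$ for $s>0$, and $D(s,r)\ge0$ for all $s,r\ge0$. Apart from $(0,0)$, the zeros of $D$ are exactly:

- the points with $r=qs$, if $q^2\le k$;
- the points $(Q^is,Q^iR(s))$ with $i\in\mathbb Z$ and $s\in[1,\lambda_0]$, if $q^2>k$.

*Proof:* If $q^2\le k$, then $\partial_sD$ has the sign of $qs-r$, and substitution gives $D(r/q,r)=0$. We may therefore assume $q^2>k$.

*Step 1: minimizing over $s$.* For $1<s<\lambda_0$, put

$$\hat R(s)=R(s),\qquad \hat R(R(s))=R(s)\,h(\ell(s)),$$

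and extend by $\hat R(Qt)=Q\hat R(t)$. Then $v'(s)=p(\hat R(s)-s)^\alpha>0$. Thus $v>0$, and $\partial_sD$ has the sign of $\hat R(s)-r$.

The function $\hat R$ is strictly increasing on each piece. It jumps from $\lambda_0\lambda_1$ to $\lambda_0h(\lambda_0)$ at $\lambda_0$, and from $Qh(\lambda_1)$ to $Q\lambda_0$ at $Q$. Both jumps are upward, by (10).

Consequently, for $r>0$, the function $D(\cdot,r)$ has a unique minimizer $\sigma(r)$, the point where $\hat R$ crosses the level $r$. Let $\Delta(r)=D(\sigma(r),r)$. By Lemma 1, $\Delta=0$ on $[\lambda_0,Q]$ and at $Q\lambda_0$. By scaling, it remains to prove that $\Delta>0$ on $(Q,Q\lambda_0)$.

*Step 2: the sign of $\Delta'$.* Split $[Q,Q\lambda_0]$ into three closed pieces:

- piece I is $[Q,\lambda_0h(\lambda_0)]$, on which $\sigma=\lambda_0$;
- piece II is $[\lambda_0h(\lambda_0),Qh(\lambda_1)]$, on which $\hat R(\sigma)=r$, with one-sided limits at the ends;
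- piece III is $[Qh(\lambda_1),Q\lambda_0]$, on which $\sigma=Q$.

Write $z=r/\sigma(r)$ and $\ell=\ell(r/Q)$. On each piece, either $\sigma$ is constant or $\partial_sD=0$. Hence (7) gives $\Delta'=pr^\alpha[A(z)-B(\ell)]$, which has the sign of the continuous function

$$\psi=\ln\ell-\ln h(z).$$

By (10), $\psi(Q)>0>\psi(Q\lambda_0)$. Using a dot for $d/d\ln r$, we have

$$\dot\psi=-(1-k/\ell^2)+\eta(z)\,\frac{\dot z}{z}. \tag{11}$$

We claim that $\dot\psi<0$ at every zero of $\psi$, with one-sided derivatives at the junctions. Given the claim, $\psi$ has exactly one zero. Then $\Delta$ first increases strictly and then decreases strictly, which proves the lemma.

At a zero, $\ell=h(z)$. Also $\dot z/z\le1$, because $\sigma$ is nondecreasing. For $k=1$, the claim follows from $\eta(z)\le1-1/\ell<1-1/\ell^2$. Assume now that $k\ge2$.

*Step 3: a zero in piece II.* Write $\sigma=R(s)$ and $m=\ell(s)$. Then $z=h(m)$ and $r=smz$. From (6), $d\ln m/d\ln\sigma=-(m^2-k)/k$. Therefore

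$$\kappa:=\frac{d\ln z}{d\ln\sigma}=\eta(m)\frac{m^2-k}{k},\qquad \frac{\dot z}{z}=\frac{\kappa}{1+\kappa}<\kappa .$$

Lemma 2 gives

$$\eta(z)\frac{\dot z}{z}<\Big(1-\frac1\ell\Big)\Big(1-\frac1z\Big)\frac{m^2-k}{k}.$$

On the other hand, (6) and $Q/m\ge\lambda_1>\sqrt k$ give

$$1-\frac{k}{\ell^2}=\frac{(m^2-k)Q^2}{m^2z^2\ell^2}>\frac{k(m^2-k)}{z^2\ell^2}.$$

Both $\ell$ and $z$ are values of $h$, so $\ell(\ell-1)z(z-1)<4\le k^2$. Thus (11) is negative.

*Step 4: a zero in piece III.* Here $\dot z/z=1$ and $\ell^2-k=\varepsilon/z^2$, so $\psi$ has the sign of $\varepsilon-N(z)$. If $\dot\psi\ge0$ at a zero, then $N'(z)\le0$ there, by (11) and Lemma 2. The function $N$ is then nonincreasing from that point on. This gives $\psi(Q\lambda_0)\ge0$, a contradiction.

*Step 5: a zero in piece I.* Here $\dot z/z=1$, $z\in[\lambda_1,h(\lambda_0)]$, and

$$\ell^2-k=\varepsilon\lambda_1^2/z^2. \tag{12}$$

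Suppose that $\dot\psi\ge0$ at a zero, and let $z_*,\ell_*$ be the values there. Then

$$\sqrt k<\lambda_1<z_*\le h(\lambda_0)<q<\ell_*=h(z_*)<2 .$$

By (11) and Lemma 2, $\ell_*^2-k\le\ell_*/(kz_*^\alpha)$. Put $\beta=p-2\ge0$. Then (12) yields

$$\varepsilon<\ell_*z_*^{1-\beta}/k^2<2^{-\beta/2}.$$

It follows that

$$(1+\varepsilon)^\beta\varepsilon\le\big(2^{-1/2}+2^{-(\beta+1)/2}\big)^\beta<2. \tag{13}$$

For the last inequality, the base is at most $\sqrt2$ if $\beta\le1$, at most $1.21$ if $1\le\beta\le3$, and less than $1$ if $\beta\ge3$.

Regard $\ell$ as a function of $z\in[\lambda_1,z_*]$ through (12). Since $z>\sqrt k$ and $\ell\le\lambda_0$,

$$\frac{\ell-1}{z-1}\le1+\frac{\varepsilon}{2\sqrt k(\sqrt k-1)}\le1+\varepsilon .$$

Using $\ell z>k\ge2$ and (13), we obtain

$$\frac{\frac{d}{dz}B(\ell)}{-B'(z)}=\Big(\frac{\ell-1}{z-1}\Big)^{\beta}\frac{\ell^2-k}{\ell z}\le\frac{(1+\varepsilon)^\beta\varepsilon}{2}<1 .$$

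Integration gives $B(\ell_*)-B(\lambda_0)<B(\lambda_1)-B(z_*)$. However, $B(\ell_*)=A(z_*)\ge A(\lambda_1)$ and $B(z_*)\ge B(h(\lambda_0))=A(\lambda_0)$. This contradicts (8), and the claim is proved. ∎

We record what Lemma 3 says about two points $x,y$ of the closed unit disc.

- $\Gamma(y,x)\ge0$, and $\Gamma(S(x),x)=0$ on every ring with $\theta_j<1$.
- If $x\ne0$ is not on a ring boundary and $\Gamma(y,x)=0$, then $y=S(x)$.
- If $y$ is in the interior of ring $0$, then $\Gamma(y,x)>0$.

*Theorem 1:* Every grouping of every finite set of points satisfies $W(G)\ge\sum_iu(|X_i|)$. Moreover,

$$\int u(|x|)\,d\mu(x)=\frac{2\rho}{p+2},\qquad 0<\rho<\frac1g .$$

If $q^2>k$, then $\lambda_0$ is the unique minimizer of $F$.

*Proof:* The first claim follows from (5) and Lemma 3.

In any plan, $S$ carries $(1-\theta)\mu$ to $k\theta\mu$. Its energy per device therefore equals

$$\int u\,d\mu+\int(1-\theta(x))\,\Gamma(S(x),x)\,d\mu(x).$$

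The second integral is nonnegative, and it vanishes for the ring plan. In particular, $\int u\,d\mu>0$. If $q^2\le k$, the value of $\int u\,d\mu$ is immediate from the definition of $u$.

If $q^2>k$, we conclude that $\int u\,d\mu=2F(\lambda_0)/(p+2)$ and that $F(\lambda)\ge F(\lambda_0)$ for all $\lambda>1$. Equality forces the two plans to have the same targets near the unit circle, and so the same radius $b_1=(g-k/\lambda^2)^{-1/2}$. This determines $\lambda$.

Finally, $0<kD(r,r)=r^p-gu(r)$ for $r>0$, which gives $\rho<1/g$. ∎

*Theorem 2:* Let $G_n$ be groupings of $X_1,\dots,X_n$ with $L(G_n)/n\to0$ in probability. Let $\theta$ and $S$ be those of the ring plan. Then, in probability,

$$\frac1n\sum_{\text{relays }y}\delta_y\to\theta\mu\ \text{ weakly},\qquad \frac1n\sum_{\text{links }(y,x)}|y-S(x)|\to0,$$

where $\delta_y$ is the unit mass at $y$.

*Proof:* By the subsequence criterion for convergence in probability, we may assume that almost surely $L(G_n)/n\to0$ and the empirical measure of the devices tends to $\mu$. Fix such an outcome.

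Let $(\nu,\pi)$ be any joint weak limit point of the counting measures of relays and links, divided by $n$. Write $\pi_{\rm r}$ and $\pi_{\rm c}$ for the relay and client marginals of $\pi$. Then $\nu+\pi_{\rm c}=\mu$ and $\pi_{\rm r}\le k\nu$.

By (5) and continuity,

$$\int\Gamma\,d\pi=0,\qquad \int v\,d(k\nu-\pi_{\rm r})=0 .$$

The measure $\mu$ gives no mass to the origin or the ring boundaries. Hence $\pi$ is concentrated on $\{y=S(x)\}$, and $\pi_{\rm r}=k\nu$. Thus $S$ carries $\mu-\nu$ to $k\nu$.

No target lies in ring $0$, so $\nu=0$ there. Induction over the rings, using (1), gives $\nu=\theta\mu$. The second claim follows because $|y-S(x)|$ is bounded and is continuous $\pi$-almost everywhere. ∎

## V. Algorithms for the Grouping Problem

Both algorithms form groups of exactly $g$ devices and set some devices aside as *leftovers*. The leftovers are then split arbitrarily into groups of size $g$, with at most one smaller group. The result has $\lceil n/g\rceil$ groups. Since $|u(r)|\le Cr^p$, the leftover groups contribute at most $C\sum_{\text{leftovers}}|x|^p$ to the slack.

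### A. Algorithm for the Mixed Regime

The Hilbert curve $H:[0,1]\to[0,1]^2$ preserves measure, is one-to-one outside a null set, and satisfies $\|H(t)-H(t')\|^2\le C|t-t'|$ [10]. Give each device $x$ the *time* $H^{-1}(P(x))$.

**Algorithm 1.** Process the nonempty rings $j$ from the outside in.

1. Scan the devices of rings $j$ and $j+1$ in order of time, starting with an empty queue.
2. A device of ring $j$ that is not already a relay joins the queue.
3. A device of ring $j+1$ that finds at least $k$ devices in the queue becomes the relay of the first $k$, which leave the queue.
4. Devices still in the queue at the end of the scan are leftovers.

### B. Algorithm for the Pure Regime

In this regime, $a_j=ka_{j+1}$ for even $j$. Put $M_j=\lfloor na_{j+1}\rfloor$ for even $j$, and let $J$ be the largest even integer $J\ge0$ with $nb_J^2\ge J$. Then $J=O(\log n)$.

The *median tree* of $M\ge1$ points has at its root the point of rank $\lceil M/2\rceil$ by radius. Its subtrees are built on the points of smaller and of larger rank, splitting alternately by argument and by radius. Its shape depends only on $M$.

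**Algorithm 2.** Sort the devices by decreasing radius. For $j=0,2,\dots,J-2$, do the following.

1. Take the next $kM_j$ devices as *band* $j$, and the next device as *separator* $j+1$. Then take the next $M_j$ devices as band $j+1$, and the next device as separator $j+2$.
2. Divide band $j$ into $k$ classes of size $M_j$, according to device indices.
3. Build the median trees of these classes and of band $j+1$.
4. Group the $g$ devices that occupy the same tree position. The one from band $j+1$ is the relay.

All other devices, including the separators, are leftovers.

The procedure uses at most $n(1-b_J^2)+J\le n$ devices, so it is well defined. By the maximality of $J$, there are at most $nb_J^2+gJ=O(\log n)$ leftovers.

### C. Algorithm Analysis

*Lemma 4:* Let $\theta_j<1$, and let $x$ and $y$ lie in the closures of rings $j$ and $j+1$, with coordinates $P(x)$ and $P(y)$ relative to those rings. Then

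$$\Gamma(y,x)\le Cb_j^p\,\|P(x)-P(y)\|^2 .$$

*Proof:* By scaling, take $j=0$. The price is smooth on each closed ring and $p\ge2$, so $\Gamma$ is a $C^2$ function of $(P(y),P(x))\in[0,1]^4$. It is nonnegative and vanishes on the diagonal. Its gradient therefore vanishes there, and Taylor's theorem gives the bound. ∎

*Lemma 5:* In the mixed regime, the output of Algorithm 1 satisfies $\mathbb E L=O(1)$.

*Proof:* Let $Y_j(t)$ be the queue length at time $t$ during scan $j$. Assign a step $+1$ to every device of ring $j$, and a step $-k$ to every device of ring $j+1$.

Consider the last event up to time $t$ that left fewer than $k$ devices in the queue, counting the start as an event. Each later device of ring $j+1$ removes $k$ devices. Thus $Y_j(t)$ is at most $k-1$ plus the largest partial sum of the steps read backwards from $t$, the empty sum included. This bound holds whichever devices of ring $j$ were already relays.

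Given the times, the steps are independent, and each equals $+1$ with probability $q^2/(1+q^2)$. Their mean is $(q^2-k)/(1+q^2)<0$. By Hoeffding's inequality, the expected positive parts of the partial sums are summable. Hence $\mathbb EY_j(t)\le C$ for all $j$ and $t$.

The time differences of the links made in scan $j$ sum to at most $\int_0^1Y_j(t)\,dt$. By Lemma 4 and the bound on $H$, these links have expected slack at most $Cb_j^p$. The same holds for the $Y_j(1)$ leftovers of the scan. Finally, $\sum_jb_j^p<\infty$. ∎

*Lemma 6:* Take two independent samples of $M$ uniform points in $[0,1]^2$. Build their median trees, alternating between the two coordinates. The expected sum of squared distances between points at the same tree position is $O(\log(M+2))$.

*Proof:* Let $V_1(M)$ be the sum, over tree positions, of the variance of the coordinate that is split first. Define $V_2(M)$ likewise for the other coordinate. The quantity to be bounded is $2V_1(M)+2V_2(M)$.

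Let the subtrees have sizes $M'$ and $M''$. The first coordinate $U$ of the root has law $\mathrm{Beta}(M'+1,M''+1)$. As $|M'-M''|\le1$,

$$M\operatorname{Var}U\le\frac14,\qquad \mathbb EU^2+\mathbb E(1-U)^2\le\frac12\Big(1+\frac1{M+1}\Big).$$

After rescaling, the subtrees are median trees of uniform points, independent of $U$, with the coordinates exchanged. For $\xi\in[0,1]$ independent of $U$, we have $\operatorname{Var}(U\xi)\le\mathbb EU^2\operatorname{Var}\xi+\operatorname{Var}U$, and similarly for $1-U$. Therefore

$$V_1(M)\le\tfrac14+\mathbb EU^2\,V_2(M')+\mathbb E(1-U)^2\,V_2(M''),$$

$$V_2(M)=\tfrac1{12}+V_1(M')+V_1(M'').$$

Let $V^{(d)}$ be the maximum of $V_1(M)$ over $2^d\le M+1\le2^{d+1}$. For $d\ge2$, the two relations give

$$V^{(d)}\le\tfrac13+(1+2^{-d})V^{(d-2)}.$$

Since $\prod_d(1+2^{-d})$ converges, $V^{(d)}=O(d+1)$. The bound for $V_2$ follows from the second relation. ∎

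*Lemma 7:* In the pure regime, the output of Algorithm 2 satisfies $\mathbb EL=O(\log n)$.

*Proof:* The leftovers contribute $O(\log n)$, so it suffices to consider the links between bands.

Let $t_i$ be the squared radius of separator $i$, and let $t_0=1$. Separator $i$ has rank $n(1-b_i^2)+O(\log n)$ from the outside. Squared radii are uniform on $[0,1]$, so the mean and variance of uniform order statistics give

$$\mathbb E(t_i-b_i^2)^2\le C\big(b_i^2/n+(\log n)^2/n^2\big).$$

For even $j\le J-2$, put $e_j=b_j^{-2}\max_{j\le i\le j+2}|t_i-b_i^2|$. Then

$$M_jb_j^2\,\mathbb Ee_j^2\le C\big(b_j^2+(\log n)^2/n\big). \tag{14}$$

Define coordinates $\tilde P$ on band $i$ in the same way as $P$, with $t_i,t_{i+1}$ in place of $b_i^2,b_{i+1}^2$. Given the separators and the band memberships, these coordinates are independent and uniform on the square.

We claim that a link $(y,x)$ between bands $j+1$ and $j$ satisfies

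$$\Gamma(y,x)\le Cb_j^2\big(\|\tilde P(x)-\tilde P(y)\|^2+e_j^2+e_jI\big). \tag{15}$$

Here $I$ is the indicator that the first coordinate of $\tilde P(x)$ or $\tilde P(y)$ is within $Ce_j$ of $0$ or $1$.

If $e_j>1$, then $\Gamma(y,x)\le C(|x|^2+|y|^2)\le Cb_j^2(1+e_j)$, which proves (15).

If $e_j\le1$, move $x$ and $y$ radially to the nearest points of the closed rings $j$ and $j+1$. A point moves only if $I=1$, and then by at most $Ce_jb_j$. Since $|u'(r)|\le Cr^\alpha$, this changes $\Gamma$ by at most $Cb_j^pe_jI$. The ring coordinates of the resulting points differ from their band coordinates by at most $Ce_j$. Lemma 4 and $b_j^p\le b_j^2$ now give (15).

Given the separators, the expected number of links with $I=1$ is at most $CM_je_j$. Summing (15), and using Lemma 6 and (14), the expected slack of these links is at most

$$C\big(b_j^2\log n+(\log n)^2/n\big).$$

Summing over the $O(\log n)$ values of $j$ proves the lemma. ∎

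For the lower bound, we use the theorem of Ajtai, Komlós and Tusnády [8] in its one-sample dual form. For $M\ge2$ independent uniform points $U_i$ in a fixed square,

$$\mathbb E\sup_f\sum_{i=1}^M\big(f(U_i)-\bar f\big)\ge c\sqrt{M\log M}. \tag{16}$$

The supremum is over $1$-Lipschitz functions on the square, and $\bar f$ is the average of $f$ over the square.

*Lemma 8:* In the pure regime, for large $n$, every grouping chosen as a function of $X_1,\dots,X_n$ satisfies $\mathbb EL\ge c\log n$.

*Proof:* Fix a closed disc $Z$ in the interior of ring $1$. Fix a square $Z_0$ such that $Z$ contains all points within distance $\operatorname{diam}Z_0$ of it. Let $Z'=S^{-1}(Z)$, which is a compact subset of the interior of ring $0$.

For $x\in Z'$ and every $y$ in the unit disc, we have

$$\Gamma(y,x)\ge c\,|y-S(x)|^2. \tag{17}$$

To see this, put $r=|x|$ and $s=|S(x)|<r$. At $y=S(x)$, the Hessian of $\Gamma(\cdot,x)$ in polar coordinates is diagonal. Its entries are

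$$p\alpha(r-s)^{p-2}\,\frac{ks}{r}>0,\qquad p(r-s)^{p-2}rs>0 .$$

This proves (17) near $S(x)$, uniformly on $Z'$. Elsewhere, (17) follows from Lemma 3 and compactness.

By Lemma 3 and compactness, each relay in $Z'$ contributes at least $c$ to (5), through a link or through an unused place. The number of such relays is therefore at most $\min(n,CL)\le C\sqrt{nL}$.

Let $f\ge0$ be $1$-Lipschitz and supported in $Z$, and put

$$\varphi(x)=f(S(x))-kf(x).$$

Then $\int\varphi\,d\mu=0$, because $a_0=ka_1$. Each link satisfies $f(S(x))\le f(y)+|y-S(x)|$, and each relay has at most $k$ clients. Apply this to the clients in $Z'$. With (17), the Cauchy–Schwarz inequality and the bound on relays in $Z'$, we get

$$\sum_{i=1}^n\varphi(X_i)\le C\sqrt{nL}\qquad\text{for every such }f. \tag{18}$$

Let $\zeta=\mu(S^{-1}(Z_0))\in(0,1)$, and let $M$ be the number of devices in $S^{-1}(Z_0)$. Their targets are uniform in $Z_0$. Using only these devices, choose $f$ on $Z_0$ from a fixed countable dense family, within $1$ of the supremum in (16). Normalize its minimum to $0$, and extend it by

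$$f(y)=\max\Big\{0,\ \max_{y'\in Z_0}\big(f(y')-|y-y'|\big)\Big\}.$$

The extension is admissible in (18).

Condition on the devices in $S^{-1}(Z_0)$. Since $\int\varphi\,d\mu=0$, each other device has conditional mean $-\zeta\bar f/(1-\zeta)$ for $\varphi$. The conditional mean of the left side of (18) is thus

$$\sum_{X_i\in S^{-1}(Z_0)}\big(f(S(X_i))-\bar f\big)+\bar f\,\frac{M-n\zeta}{1-\zeta}.$$

As $M$ is binomial, (16) shows that the expectation of this quantity is at least $c\sqrt{n\log n}-C\sqrt n$. By (18) and Jensen's inequality, $\mathbb EL\ge c\log n$ for large $n$. ∎

*Theorem 3:* Fix $g\ge2$ and $p\ge2$. Let the $n$ devices be independent and uniform in the unit disc, let $K\ge\lceil n/g\rceil$, and let $\rho$ be given by (4). As $n\to\infty$,

$$\mathbb E\,\mathrm{OPT}_n=\frac{2\rho}{p+2}\,n+\begin{cases}O(1)&\text{in the mixed regime},\\ \Theta(\log n)&\text{in the pure regime}.\end{cases}$$

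Algorithms 1 and 2 have expected energy at most $\mathbb E\,\mathrm{OPT}_n+O(1)$ and $\mathbb E\,\mathrm{OPT}_n+O(\log n)$ in their respective regimes. They run in $O(n\log n)$ time, counting coordinate computations and comparisons as unit cost. Every sequence of groupings whose energy is at most $\mathrm{OPT}_n+o(n)$ in probability has the ring structure of Theorem 2.

*Proof:* By Theorem 1, every grouping has $L\ge0$ and expected energy $2\rho n/(p+2)+\mathbb EL$. Lemmas 5 and 7 give the upper bounds, and Lemma 8 gives the lower bound.

The upper bounds also show that the last claim satisfies the hypothesis of Theorem 2. The running time is dominated by sorting and by building the median trees. ∎

The server in [1] may have too few slots for all devices. The same prices then show that little is lost by selecting the nearest ones.

*Corollary 1:* Suppose that more than $n=gK$ devices are independent and uniform in the disc, and that exactly $n$ must be selected and placed in $K$ groups. Let $\Lambda$ be the $(n+1)$-th smallest radius. Given $\Lambda$, the expected minimum energy is

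$$\Lambda^p\Big(\frac{2\rho}{p+2}\,n+O(\log n)\Big),$$

with $O(1)$ in place of $O(\log n)$ in the mixed regime. The appropriate algorithm, run on the $n$ nearest devices after rescaling by $1/\Lambda$, attains this bound.

*Proof:* Rescale so that $\Lambda=1$. The $n$ nearest devices are then independent and uniform in the unit disc, and Theorem 3 gives the upper bound.

We next check that $u\le u(1)$ on $[0,1]$. This is clear if $q^2\le k$. Otherwise, $w>0$ on client rings and $w$ increases on relay rings. The maximum of $u$ on $[Q^{-i-1},Q^{-i}]$ is therefore attained at an endpoint. Hence $u\le\max\{u(1),0\}$ on $[0,1]$, and $u(1)>0$ because $\int u\,d\mu>0$.

Projecting the selected devices onto the unit disc increases no transmission distance. By Theorem 1, any selection thus costs at least $\sum u(\min\{|X_i|,1\})$, summed over the selected devices. The $n$ nearest devices minimize this sum, which gives the lower bound. ∎

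## VI. Performance Evaluation

This section evaluates (2)–(4). The decimals are numerical approximations of these formulas rather than simulation results, and no proof depends on them.

*The impact of $g$ and $p$ on the regime.* Inequality (2) never holds for $g=2$, and always holds for $g\ge5$. For $g=3$ and $g=4$, its left side decreases in $p$, and reaches $1$ at $p\approx2.12$ and $p\approx4.66$, respectively.

*Comparison with local grouping.* If all links have length $o(1)$, each relay pays at least $1/g$ of the direct uploading energy of its group, up to $o(1)$. The limiting fraction is then at least $1/g$. The table compares this bound with the optimum.

| $g$ | Local grouping | $\rho$ for $p=2$ | $\rho$ for $p=4$ |
|---|---|---|---|
| 2 | 0.500 | 0.390 (pure) | 0.168 (pure) |
| 3 | 0.333 | 0.268 (mixed) | 0.086 (pure) |
| 4 | 0.250 | 0.209 (mixed) | 0.066 (mixed) |
| 5 | 0.200 | 0.172 (mixed) | 0.056 (mixed) |

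For $p=2$ and $g\ge3$, formula (4) has the closed form

$$\rho=\tfrac12\Big(g+1-\sqrt{(g-1)(g+3)}\Big).$$

*The rings for pairs.* For $g=p=2$, we have $\lambda_0\approx2.14$ and $Q\approx2.86$. Devices beyond $0.75$ of the cell radius are clients, and those between $0.35$ and $0.75$ are their relays. Devices between $0.26$ and $0.35$ are clients again, and those between $0.12$ and $0.26$ are their relays. The pattern repeats toward the server. In particular, being closer to the server does not always make a device a relay.

## VII. Conclusion and Future Work

We determined the limiting minimum transmission energy of D2D-assisted uploading in a uniformly populated disc, for every fixed group size and every path-loss exponent $p\ge2$. One price function certifies the optimum and forces near-optimal groupings into concentric rings. It also leads to near-linear-time algorithms with logarithmic or constant expected additive error. A single inequality decides both whether the rings have pure roles and whether the optimum has a logarithmic second-order term.

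The results assume continuous power control, nonbinding budgets, and a single D2D hop within each group. Discrete power levels, unequal training costs, and chains of relays remain open.
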